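# Sharp Separation Rates and Optimal Reference Measures for the Fixed-Bandwidth Distance Profile Embedding Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance profile embedding (DPE) test of Tan, Li and Xue (2026) is consistent against every dependence between two random objects, for any fully supported reference measure. We determine how much dependence it detects uniformly, and how far the reference measure can improve this, for Gaussian kernels of fixed bandwidth. Our alternatives are at Wasserstein distance at least $\delta$ from the product of their marginals and have bounded density with respect to it.

Suppose the objects lie on unknown $k$-dimensional subsets of a small ball in a $D$-dimensional space: a Euclidean space, a sphere, the positive-definite matrices or the bivariate Gaussian laws. The best reference measure fixed in advance requires order $\delta^{-2(D+k+2)}$ observations. The empirical reference measure requires order $\delta^{-4(k+1)}$, the square of what distance covariance requires. Even a reference measure chosen with knowledge of the alternative cannot improve the order of its worst-case signal.

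For random translates of an unknown, boundedly supported distribution in Wasserstein space, the best fixed reference measure requires $\exp\{\Theta(\delta^{-1/2})\}$ observations. A Brownian reference measure requires $\exp\{\Theta(\delta^{-2/3})\}$, whereas the empirical one requires order $\delta^{-8}$.

## 1 Introduction

Independence tests for random objects must work with distances alone. Distance covariance (Székely et al., 2007) does so, but its consistency requires a space of strong negative type (Lyons, 2013). Tan, Li and Xue (2026), henceforth TLX, removed this restriction. They map an object $x$ to the function $d(\cdot,x)\in L_2(\lambda)$, where $\lambda$ is a reference measure, and apply a Gaussian kernel test to the images.

Their power guarantee (Theorem 9) is stated in terms of the cross-covariance operator of the embedded objects. On that scale the test detects signals just above $n^{-1/2}$ for every admissible $\lambda$, and $n^{-1/2}$ is the optimal rate for estimating such signals (Cribeiro-Ramallo et al., 2026). However, the scale itself depends on $\lambda$. The guarantee therefore cannot compare reference measures, or compare the DPE with other tests.

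> *(Q1) How small a dependence, measured in the original metric, can the DPE test detect with the best reference measure?*

TLX mostly use measures fixed in advance, such as surface measure, Wishart laws and Brownian motion. They offer the empirical distribution as a computational substitute. A recent preprint (arXiv:2612.47555) studies the empirical choice in a conditional testing problem and recommends it as a default.

> *(Q2) Does adapting the reference measure to the data improve the rate, and can it make the test as sensitive as distance covariance?*

The closest earlier results compare Wasserstein distances with kernel norms for translation-invariant kernels on Euclidean space (Vayer and Gribonval, 2023; Modeste and Dombry, 2024). Our distance covariance benchmark is an inequality of that type. Fixed-kernel tests are also known to be suboptimal over smoothness classes, and shrinking bandwidths can remedy this (Balasubramanian et al., 2021; Albert et al., 2022; Cheng and Xie, 2024). These results do not answer (Q1) or (Q2), because the DPE kernel is generally not translation invariant and its regularity depends on $\lambda$.

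**Table 1.** Sample size needed to detect dependence of size $\delta$, at fixed bandwidth, over the classes defined in Sections 3 and 4. Each entry has matching upper and lower bounds.

| Method | $k$-dimensional data in dimension $D$ | Translates in Wasserstein space |
|---|---|---|
| DPE, best fixed reference | $\delta^{-2(D+k+2)}$ | $\exp\{\Theta(\delta^{-1/2})\}$ |
| DPE, Brownian reference | not applicable | $\exp\{\Theta(\delta^{-2/3})\}$ |
| DPE, empirical reference | $\delta^{-4(k+1)}$ | $\delta^{-8}$ |
| Distance covariance | $\delta^{-2(k+1)}$ | $\delta^{-4}$ |

Within these classes, our contributions are the following.

- **Dependence on the Ambient Dimension.** Every reference measure fixed in advance pays for $D$, even when the data lie on curves (Theorem 1).
- **An Exact Square Law.** The marginal distributions are rate-optimal among all reference measures. Their worst-case signal is the square of that of distance covariance (Theorem 2).
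- **Logarithmic Rates for Distributional Data.** No fixed reference measure gives a polynomial rate uniformly over location families. We find the optimal exponent and the Brownian exponent (Theorem 3).
- **Consequences for the Calibrated Test.** Above these thresholds the power of the TLX test tends to one. Below them it tends to the nominal level along explicit alternatives (Theorem 4).

Section 2 fixes notation. Sections 3 and 4 treat finite-dimensional spaces and Wasserstein space, Section 5 treats power, and Section 6 concludes. The proofs follow in the Supplementary Material.

## 2 Preliminaries

**The DPE test.** Let $X,Y$ take values in a metric space $(\Omega,d)$ and have joint law $P$. Put $\sigma_P=P-P_X\times P_Y$. For a probability measure $\lambda$ on $\Omega$ and a fixed $\gamma>0$, define
$$
q_\lambda(x,x')=\int\{d(u,x)-d(u,x')\}^2\,d\lambda(u),\qquad \kappa_\lambda=e^{-\gamma q_\lambda}.
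$$
Changing the total mass of $\lambda$ only changes $\gamma$. For a kernel $\kappa$ and a signed measure $\sigma$, write $\|\sigma\|_\kappa^2=\iint\kappa\,d\sigma\,d\sigma$. The *signal* is
$$
H(P;\lambda_X,\lambda_Y)=\|\sigma_P\|^2_{\kappa_{\lambda_X}\otimes\kappa_{\lambda_Y}},
$$
which is $\|\Sigma_{\tilde Y\tilde X}\|_{\rm HS}^2$ in the notation of TLX.

Their statistic is $T_n=nH(\hat P_n;\lambda_X,\lambda_Y)$, where $\hat P_n$ is the empirical law. The test rejects when $T_n$ exceeds the $(1-\alpha)$-quantile of $\hat R_n=\sum_{i,j}\hat\theta_i\hat\theta_j'W_{ij}^2$. Here the $W_{ij}$ are independent standard normal variables, and $\hat\theta_i,\hat\theta_j'$ are the eigenvalues of the two centered Gram matrices divided by $n$.

**Distance covariance.** The squared distance covariance is
$$
V(P)=\iint d(x,x')\,d(y,y')\,d\sigma_P(x,y)\,d\sigma_P(x',y').
$$
We calibrate $nV(\hat P_n)$ in the same way, with $-d$ in place of the kernel.

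**Size of dependence.** As in Móri and Székely (2020), we use
$$
\Delta(P)=W_1(P,P_X\times P_Y)=\sup_f\int f\,d\sigma_P .
$$
The supremum is over functions that are 1-Lipschitz for the sum metric on $\Omega\times\Omega$.

**Constants.** Positive constants $c,C$, including those implicit in $\asymp$, never depend on $\delta$, $n$ or $P$. Bounds in $\delta$ are asserted for all sufficiently small $\delta$. The proofs also allow different bandwidths for $X$ and $Y$, uniformly over compact subsets of $(0,\infty)$.

## 3 Detection Limits in Finite-Dimensional Spaces

### 3.1 Spaces and Alternatives

**Assumption 1.** The space $\Omega$ is one of the following Riemannian manifolds, and $D$ is its dimension:

- $\mathbb R^D$;
- the unit sphere with geodesic distance;
- the positive-definite matrices with the affine-invariant metric;
- the nondegenerate bivariate Gaussian laws with the metric $W_2$ (Takatsu, 2011).

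The set $K$ is a closed ball whose radius is fixed and sufficiently small, depending on $\Omega$ and the center. In $\mathbb R^D$ any radius is allowed.

This includes the three spaces in the simulations of TLX. We write $2K$ for the concentric ball of twice the radius.

**Definition 1.** Fix an integer $1\le k\le D$ and a sufficiently large constant $L$. The class $\mathcal P_k(\delta)$ consists of the laws $P$ on $K\times K$ such that

1. the support of each marginal can be covered by $Lr^{-k}$ balls of radius $r$, for every $r\le1$;
2. $dP/d(P_X\times P_Y)\le L$;
3. $\Delta(P)\ge\delta$.

### 3.2 Reference Measures Fixed in Advance

**Theorem 1.** *Under Assumption 1,*
$$
\sup_{\lambda_X,\lambda_Y}\ \inf_{P\in\mathcal P_k(\delta)}H(P;\lambda_X,\lambda_Y)\asymp\delta^{2(D+k+2)},
$$
*where the supremum is over all probability measures on $\Omega$. This order is attained whenever both measures dominate a positive multiple of volume on $2K$.*

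Surface measure and Wishart laws are thus rate-optimal among measures fixed in advance. The Gaussian function is smooth, so fine dependence is seen through the singularity of $d(u,\cdot)$ at $u$. Only reference points within about $\delta$ of the data, or of their antipodes on the sphere, supply such a singularity. For a typical position of the data, these points have mass $O(\delta^{D-k})$.

### 3.3 Reference Measures Adapted to the Distribution

We now exchange the supremum and the infimum, so that the reference measures may depend on the alternative.

**Theorem 2.** *Under Assumption 1,*
$$
\inf_{P\in\mathcal P_k(\delta)}\ \sup_{\lambda_X,\lambda_Y}H(P;\lambda_X,\lambda_Y)\ \asymp\ \inf_{P\in\mathcal P_k(\delta)}H(P;P_X,P_Y)\ \asymp\ \delta^{4(k+1)},
$$
*whereas $\inf_{P\in\mathcal P_k(\delta)}V(P)\asymp\delta^{2(k+1)}$.*

Adaptation removes the ambient dimension, but the exponent stays twice that of distance covariance. For each $\delta$, a single alternative with a smooth density gives the upper bound for all reference measures simultaneously.

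## 4 Detection Limits in Wasserstein Space

Identify a univariate distribution with its quantile function, so that $W_2$ becomes the distance of $L_2[0,1]$. We allow reference measures on all of $L_2[0,1]$. This includes the law of a multiple of Brownian motion, which is how we read the choice made in the mortality study of TLX.

A *shape* is a nondecreasing function $Q:[0,1]\to[-1,1]$ with integral zero. Let $\mathcal W_Q(\delta)$ consist of the laws of
$$
(X,Y)=(Q+s,\ Q+t),
$$
with $(s,t)$ random in $[-1,1]^2$, that satisfy conditions 2 and 3 of Definition 1. Put $\mathcal W(\delta)=\bigcup_Q\mathcal W_Q(\delta)$.

**Theorem 3.**

*(i) We have*
$$
-\log\ \sup_{\lambda_X,\lambda_Y}\ \inf_{P\in\mathcal W(\delta)}H(P;\lambda_X,\lambda_Y)\asymp\delta^{-1/2}.
$$
*One fully supported measure $\lambda^*$ on the Wasserstein space attains this order for all small $\delta$.*

*(ii) Let $\lambda$ be the law of a fixed nonzero multiple of Brownian motion. Uniformly over all shapes $Q$,*
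$$
-\log\inf_{P\in\mathcal W_Q(\delta)}H(P;\lambda,\lambda)\asymp\delta^{-2/3}.
$$

*(iii) Fix $0<\varepsilon\le1/2$. Even if $\gamma$ depends on $\delta$, subject to $\gamma\le\delta^{-2+\varepsilon}$, the sup–inf in (i) is at most $\exp(-c\delta^{-\varepsilon})$.*

The data here are one-dimensional. The loss arises because a fixed measure cannot give appreciable mass to a neighborhood of every shape. For the Brownian measure, the loss occurs at every shape.

## 5 Asymptotic Power

Let $\mathcal C(\delta)$ be one of the classes above. A test is *powerless at* $\delta_n$ if its rejection probability tends to $\alpha$ along some sequence $P_n\in\mathcal C(\delta_n)$. It has *separation rate* $r_n$ if it is powerless whenever $\delta_n/r_n\to0$, and its power tends to one uniformly over $\mathcal C(\delta_n)$ whenever $\delta_n/r_n\to\infty$.

**Theorem 4.** *Fix $\alpha\in(0,1)$ and $\gamma>0$. In (i) and (ii), suppose Assumption 1 holds.*

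*(i) On $\mathcal P_k$, the DPE test with any fixed, fully supported reference measures is powerless at $\delta_n=o(n^{-1/\{2(D+k+2)\}})$. If the measures also dominate a positive multiple of volume on $2K$, its separation rate is $n^{-1/\{2(D+k+2)\}}$.*

*(ii) On $\mathcal P_k$, the DPE test with empirical reference measures has separation rate $n^{-1/\{4(k+1)\}}$. It has asymptotic level $\alpha$ under each fixed null law on $K\times K$ with nondegenerate marginals. Distance covariance has separation rate $n^{-1/\{2(k+1)\}}$.*

*(iii) On $\mathcal W$, the DPE test with any fixed reference measures whose supports contain the Wasserstein space is powerless at $\delta_n=o\{(\log n)^{-2}\}$. The separation rate is $(\log n)^{-2}$ for $\lambda^*$, $(\log n)^{-3/2}$ for the Brownian measure, $n^{-1/8}$ for the empirical measures, and $n^{-1/4}$ for distance covariance.*

*The statements that the DPE test is powerless also hold when the bandwidths are chosen by the median heuristic.*

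## 6 Conclusion

The reference measure has little bearing on the consistency of the DPE test, but it governs the separation rate. In the classes studied here, the empirical measure is rate-optimal. It improves on every fixed measure by a power of $\delta$ when $k<D$, and by a stretched exponential in Wasserstein space. It still requires the square of the sample size of distance covariance.

These are worst-case results, so they are compatible with the favorable simulations of TLX. They concern the Gaussian DPE test and are not minimax bounds over all tests. Apart from Theorem 3(iii), we have not treated bandwidths that shrink with $\delta$ or $n$. Nor have we treated nonsmooth kernels on the embedded space.

## Supplementary Material

In S1–S3, rescaled normal coordinates identify $K$ with the unit ball of $\mathbb R^D$. On $2K$, the metric $d$ is comparable to the Euclidean one. The symbol $\partial^j$ denotes any partial derivative of order $j$.

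### S1 Derivatives of Distance Functions

Put $\rho(u,x)=\min\{1,d(u,x)\}$. On the sphere, put instead $\rho(u,x)=\min\{1,d(u,x),d(-u,x)\}$.

**Lemma S1.** *For $j\ge1$, $x\in2K$ and $u\in\Omega$ with $\rho(u,x)>0$,*
$$
|\partial_x^jd(u,x)|\le C_j\,\rho(u,x)^{1-j}.
$$

*Proof.* We first show that
$$
|\partial_x^jd^2(u,x)|\le C_j\{1+d(u,x)\},\qquad j\ge1. \tag{1}
$$
This is immediate in $\mathbb R^D$. On the sphere it holds by compactness where $d\le\pi/2$. That case suffices for the lemma, because $d(u,x)=\pi-d(-u,x)$.

For bivariate Gaussian laws $x=N(\mu,\Sigma)$ and $u=N(\mu',\Sigma')$,
$$
d^2=|\mu-\mu'|^2+\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'-2\big\{\operatorname{tr}(\Sigma\Sigma')+2\sqrt{\det\Sigma\det\Sigma'}\big\}^{1/2}.
$$
The expression in braces is comparable to $\operatorname{tr}\Sigma'$, and its derivatives in $\Sigma$ are $O(\operatorname{tr}\Sigma')$. The derivatives of its square root are therefore $O(\sqrt{\operatorname{tr}\Sigma'})=O(1+d)$, which gives (1).

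For positive-definite matrices, use the identity
$$
\log^2z=2\int_0^1\log\frac{(s+z)(s+1/z)}{(s+1)^2}\,\frac{ds}s,
$$
which is verified by differentiating in $z$. Summing over the eigenvalues of $u^{-1}x$ gives
$$
\partial_x^jd^2=2\int_0^1\partial_x^j\{\log\det(x+su)-\log\det x+\log\det(x+u/s)\}\,\frac{ds}s .
$$
Derivatives of $\log\det$ are polynomials in the inverse matrix with no constant term. For positive-definite $v$, the matrix $(x+v)^{-1}$ is dominated by both $x^{-1}$ and $v^{-1}$. Hence the differentiated expression is $O(\min\{1,s\Lambda\})$, where $\Lambda=\max(\|u\|,\|u^{-1}\|)$. The integral is $O(1+\log\Lambda)=O(1+d)$, which proves (1).

Finally, $\partial^jd$ is a linear combination of terms $d^{1-2l}\prod_{i\le l}\partial^{j_i}d^2$ with $j_i\ge1$ and $\sum j_i=j$. If $d\ge1$, each term is bounded by (1). If $d\le1$, then $|\partial^{j_i}d^2|\le Cd^{2-j_i}$, by the Lipschitz property for $j_i=1$ and by (1) otherwise. Each term is then $O(d^{1-j})$. ∎

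### S2 Upper Bounds in Theorems 1 and 2

Let $I=[-1,1]^k$ carry the uniform law $\nu$. For $a\in[-1,1]^{D-k}$, put $x_a(t)=(t,a)/\sqrt D\in K$. Fix a nonzero smooth function $0\le\varphi\le1$ that is even in $t_1$ and supported in the interior of $I$. For large $m$, set
$$
g(t)=\varphi(t)\sin(mt_1).
$$
Let $P_{a,m}$ be the law of $(x_a(s),x_a(t))$ when $(s,t)$ has density $1+g(s)g(t)$ with respect to $\nu\times\nu$.

The function $g(s)g(t)/m$ is $C$-Lipschitz, so
$$
\Delta(P_{a,m})\ge cm^{-1}\Big(\int g^2d\nu\Big)^2\ge c'/m .
$$
Thus $P_{a,m}\in\mathcal P_k(\delta)$ for $m=\lfloor c'/\delta\rfloor$. Regarding $g\nu$ as a measure on $x_a(I)$, we have
$$
H(P_{a,m};\lambda_X,\lambda_Y)=\|g\nu\|^2_{\kappa_{\lambda_X}}\|g\nu\|^2_{\kappa_{\lambda_Y}}. \tag{2}
$$

Define $J_a(u)=\int_I\{1+m\rho(u,x_a(t))\}^{-D-1}dt$. For $r<1$, the set $\{x\in K:\rho(u,x)\le r\}$ is contained in two sets of diameter $O(r)$. Summing over dyadic values of $r$ gives, for every $u$,
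$$
J_a(u)\le Cm^{-k},\qquad \int J_a(u)\,da\le Cm^{-D}. \tag{3}
$$

**Lemma S2.** *For all $a$ and all probability measures $\lambda$,*
$$
\|g\nu\|^2_{\kappa_\lambda}\le Cm^{-2}\int J_a^2\,d\lambda .
$$

*Proof.* Put $d_u(t)=d(u,x_a(t))-d(u,x_a(0))$. These functions are uniformly bounded and uniformly Lipschitz. We claim that every product $p=d_{u_1}\cdots d_{u_j}$ satisfies
$$
\Big|\int pg\,d\nu\Big|\le C^jm^{-1}\max_iJ_a(u_i). \tag{4}
$$
For the empty product the integral is zero.

Let $G=p\varphi$ and $\rho_*(t)=\min_i\rho(u_i,x_a(t))$. Then $G$ is $C^j$-Lipschitz. Lemma S1 and Leibniz's rule give $|\partial_{t_1}^{D+2}G|\le C^j\rho_*^{-D-1}$. Let $\nabla$ be the forward difference in $t_1$ with step $\pi/m$. Use the Lipschitz bound where $m\rho_*$ is at most a large constant, and the derivative bound elsewhere. This gives
$$
|\nabla^{D+2}G|\le C^jm^{-1}(1+m\rho_*)^{-D-1}.
$$
Each application of $\nabla$ multiplies $\int G(t)\sin(mt_1)\,dt$ by $-2$. Integrating the last display therefore proves (4).

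Now expand $\kappa_\lambda=\sum_j(-\gamma)^jq_\lambda^j/j!$, where
$$
q_\lambda^j=\int\prod_{i\le j}\{d_{u_i}(s)-d_{u_i}(t)\}^2\,d\lambda(u_1)\cdots d\lambda(u_j).
$$
The integrand is a sum of $4^j$ terms $\pm p(s)p'(t)$, with $p,p'$ products of the form above of total degree $2j$. By (4),
$$
\|g\nu\|_{\kappa_\lambda}^2\le\sum_{j\ge1}\frac{(4C^2\gamma)^j}{j!}\,j\,m^{-2}\int J_a^2\,d\lambda .\qquad∎
$$

By (3), $\|g\nu\|^2_{\kappa_\lambda}\le Cm^{-2(k+1)}$ for every $a$ and $\lambda$. Hence (2) gives
$$
\sup_{\lambda_X,\lambda_Y}H(P_{a,m};\lambda_X,\lambda_Y)\le C\delta^{4(k+1)}. \tag{5}
$$

Also by (3), the average over $a$ of $\int J_a^2\,d(\lambda_X+\lambda_Y)$ is at most $Cm^{-D-k}$. Choosing $a$ where this integral is at most its average gives $H\le C\delta^{2(D+k+2)}$.

Finally, (4) with $j=1$ gives
$$
V(P_{a,m})=\Big\{\iint d(x_a(s),x_a(t))\,g(s)g(t)\,d\nu\,d\nu\Big\}^2\le C\delta^{2(k+1)}.
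$$

### S3 Lower Bounds in Theorems 1 and 2

Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and let $\|\tau\|_s^2=\int|\hat\tau|^2\langle\xi\rangle^{2s}d\xi$ be the Sobolev norm on $\mathbb R^D$ or $\mathbb R^{2D}$.

Write $\kappa\succeq\kappa'$ if $\kappa-\kappa'$ is positive semidefinite. Among positive semidefinite kernels, tensor products preserve this order. For $s>D/2$, the norm $\|\cdot\|_{-s}$ on $\mathbb R^D$ comes from a continuous kernel. The tensor square of that kernel gives a norm dominating $\|\cdot\|_{-2s}$ on $\mathbb R^{2D}$.

**Lemma S3.** *For each integer $\ell\ge D+1$ and all $P\in\mathcal P_k(\delta)$, we have $\|\sigma_P\|_{-\ell}\ge c\,\delta^{\ell-D+k}$.*

*Proof.* There is a $C$-Lipschitz function $f$ on $\mathbb R^{2D}$, supported in a fixed ball, with $\int f\,d\sigma_P\ge\delta$. Let $f_j$ be its mollification at scale $2^{-j}$.

Let $E$ be the product of the marginal supports. Take smooth cutoffs $\chi_j$ that equal one on $E$, vanish outside its $2^{-j}$-neighborhood, and satisfy $|\partial^i\chi_j|\le C_i2^{ij}$. That neighborhood has volume $O(2^{-2j(D-k)})$. Set
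$$
F=f_0+\sum_{j=1}^J\chi_j(f_j-f_{j-1}).
$$
The derivatives of order $i$ of the $j$th summand are $O(2^{j(i-1)})$. Summing a geometric series gives $\|F\|_\ell\le C2^{J(\ell-1-D+k)}$.

On $E$ we have $F=f_J$. Hence $\int F\,d\sigma_P\ge\delta/2$ for some $J$ with $2^{-J}\asymp\delta$, and duality proves the claim. ∎

**Lemma S4.** *There is a constant $b_0$ such that, with $A=b_0-d$, every finite signed measure $\tau$ on $K$ satisfies*
$$
\iint A\,d\tau\,d\tau\ge c\|\tau\|^2_{-(D+1)/2}, \tag{6}
$$
$$
\tau(K)^2+\int_{2K}\Big\{\int d(u,x)\,d\tau(x)\Big\}^2du\ge c\|\tau\|^2_{-(D+1)}. \tag{7}
$$

*Proof.* First let $d$ be Euclidean. For compactly supported measures of total mass zero, Lemma 1 of Székely et al. (2007) gives
$$
-\iint|x-y|\,d\tau_0(x)\,d\tau_1(y)=c_D\int\hat\tau_0\,\overline{\hat\tau_1}\,|\xi|^{-D-1}d\xi. \tag{8}
$$
Taking $\tau_1=\tau_0$ proves (6) for mass zero.

For (7), let $\psi(x)=e^{-|x|}\vartheta(x)$, where $\vartheta$ is a nonzero smooth positive-definite function supported in the unit ball. The transform of $e^{-|x|}$ is a multiple of $\langle\xi\rangle^{-D-1}$, so $\hat\psi\asymp\langle\xi\rangle^{-D-1}$. The function $\tau_1=\psi*\tau_0$ is supported in $2K$ and has $L_2$ norm at most $C\|\tau_0\|_{-D-1}$. For this choice, (8) is at least $c\|\tau_0\|_{-D-1}^2$. Cauchy–Schwarz then proves (7) for mass zero.

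In general, write $\tau=\tau_0+\tau(K)\beta$, where $\beta$ is a fixed smooth probability density supported in $K$. The triangle inequality gives (7). Since $|\cdot|*\beta$ is smooth, the cross term in (6) is at most $C|\tau(K)|\,\|\tau_0\|_{-(D+1)/2}$ in absolute value. A large $b_0$ absorbs it.

Now let $K$ be a Riemannian ball of radius $r$. In our coordinates,
$$
d(x,x-z)/r=\{z^\top G(rx,r(x-z))z\}^{1/2},
$$
where $G$ is smooth and $G(0,0)$ is the identity. Let $e(x,z)$ be $d(x,x-z)/r-|z|$ times a fixed smooth cutoff that equals one for $|x|,|z|\le3$. Then $|\partial_x^i\partial_z^je|\le C_{ij}\,r|z|^{1-j}$.

A dyadic decomposition in $z$ and integration by parts give, for large $N$,
$$
|\hat e(\omega,\xi)|\le C_Nr\langle\omega\rangle^{-N}\sum_{j\ge0}2^{-j(D+1)}\langle2^{-j}\xi\rangle^{-N}\le C_N'r\langle\omega\rangle^{-N}\langle\xi\rangle^{-D-1}.
$$
The function $E\tau(x)=\int e(x,x-y)\,d\tau(y)$ has Fourier transform $c\int\hat e(\omega-\xi,\xi)\hat\tau(\xi)\,d\xi$. Peetre's and Young's inequalities give $\|E\tau\|_{s+D+1}\le C_sr\|\tau\|_s$. Apply this with $s=-(D+1)/2$ and $s=-(D+1)$. For small $r$, the Euclidean inequalities absorb the perturbation. ∎

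**Reduction to a linear kernel.** Let $b$ be a function on $\Omega$ such that $\phi_x=d(\cdot,x)-b$ lies in $L_2(\lambda)$. Put $w(x)=e^{-\gamma\|\phi_x\|^2}$. Expanding the exponential gives
$$
\kappa_\lambda(x,x')=w(x)w(x')e^{2\gamma\langle\phi_x,\phi_{x'}\rangle}\succeq w(x)w(x')\{1+2\gamma\langle\phi_x,\phi_{x'}\rangle\}. \tag{9}
$$
Take $b=0$ on $2K$. On the sphere, take $b=\pi$ on the antipodal ball. Elsewhere let $b(u)$ be the distance from $u$ to the center of $K$.

By (1) and Lemma S1, each derivative of $\phi_x(u)^2$ in $x$ is bounded on $\frac32K$, uniformly in $u$. Hence $w$ and $1/w$ have bounded derivatives of every order there, uniformly in $\lambda$. Multiplication by $w$ thus changes Sobolev norms of measures on $K$ by at most a constant factor. The same holds for products of two such weights on $K\times K$.

**Completion of Theorem 1.** Suppose $\lambda$ dominates a multiple of volume on $2K$. Then (9) and (7) give $\|\tau\|_{\kappa_\lambda}\ge c\|\tau\|_{-D-1}$ for measures $\tau$ on $K$. Taking tensor products and using Lemma S3,
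$$
H\ge c\|\sigma_P\|^2_{-2(D+1)}\ge c'\delta^{2(D+k+2)}.\qquad∎
$$

**Completion of Theorem 2.** The marginals of $\sigma_P$ vanish, so $V(P)=\|\sigma_P\|^2_{A\otimes A}$. By (6) and Lemma S3, this is at least $c\delta^{2(k+1)}$.

Let $w_X,w_Y$ be the weights for $\lambda=P_X,P_Y$. Put
$$
\tau=(w_X\otimes w_Y)\sigma_P,\qquad F_P(u,v)=\int A(u,x)A(v,y)\,d\tau(x,y).
$$
For $\lambda$ supported in $K$, the kernel $1+2\gamma\langle\phi_x,\phi_{x'}\rangle$ dominates $c\int A(u,x)A(u,x')\,d\lambda(u)$. So (9) gives, for every law $P$ on $K\times K$,
$$
H(P;P_X,P_Y)\ge c\|F_P\|^2_{L_2(P_X\times P_Y)}. \tag{10}
$$
If $P\in\mathcal P_k(\delta)$, the density of $\tau$ with respect to $P_X\times P_Y$ is bounded by $L$ in absolute value. Therefore
$$
L\|F_P\|_{L_2(P_X\times P_Y)}\ge\int F_P\,d\tau=\|\tau\|^2_{A\otimes A}\ge c\|\sigma_P\|^2_{-(D+1)}\ge c'\delta^{2(k+1)}. \tag{11}
$$
Combining (5), (10) and (11) finishes the proof. ∎

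### S4 Proof of Theorem 3

For a shape $Q$ and $u\in L_2[0,1]$, put $S=\int_0^1u$ and $R=\|u-S-Q\|$. Then
$$
d(u,Q+t)=\psi_R(t-S),\qquad \psi_r(t)=(t^2+r^2)^{1/2}.
$$
The proof balances the mass of $\{R<r\}$ against the analyticity of $\psi_r$. A similar balance underlies the concentration function of van der Vaart and van Zanten (2008). Fourier lower bounds for quadratic forms in $\psi_r$ go back to Narcowich and Ward (1991).

We use two sets of standard facts.

**Entropy.** The set of shapes is compact, and its covering and packing numbers at radius $r$ are $\exp\{\Theta(1/r)\}$. The upper bound is the entropy bound for monotone functions (van der Vaart and Wellner, 1996, Theorem 2.7.5). For the lower bound, add signed mean-zero bumps of slope at most one to $v-1/2$ on $N$ equal intervals. The Varshamov–Gilbert bound gives $e^{cN}$ shapes separated by $c/N$.

**Gaussian bounds** (see Li and Shao, 2001). Let $U$ be a nonzero multiple of Brownian motion. As $r\to0$, both $\Pr(\|U\|<r)$ and $\Pr(\|U-\int U\|<r)$ are $\exp\{-\Theta(r^{-2})\}$. By Anderson's inequality, shifting the ball cannot increase these probabilities. For absolutely continuous $h$ with $h(0)=0$, the Cameron–Martin formula gives
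$$
\begin{aligned}
\Pr(\|U-h\|\le r)&\ge e^{-C\|h'\|^2}\Pr(\|U\|\le r),\\
\Pr(U+h\in E)&\le e^{C\|h'\|^2}\Pr(U\in E)^{1/2}.
\end{aligned} \tag{12}
$$

#### S4.1 Upper bounds on the signal

Let $\nu$ now be the arcsine law on $[-1,1]$, and let $g(t)=\cos(m\arccos t)$. Give $(s,t)$ the density $1+g(s)g(t)$ with respect to $\nu\times\nu$.

For a fixed smooth bump $\chi\ge0$ supported in $[-1/2,1/2]$, the function $(\chi g)(s)(\chi g)(t)/m$ is $C$-Lipschitz. Testing against it shows that $\Delta\ge c/m$. The law thus belongs to $\mathcal W_Q(\delta)$ for an integer $m\asymp1/\delta$, and (2) holds.

**Lemma S5.** *For all $\lambda$, $Q$, $\gamma$ and $0<r\le1$,*
$$
\|g\nu\|^2_{\kappa_\lambda}\le4\gamma\,\lambda(R<r)+\exp(\gamma r^2/4-mr/3).
$$

*Proof.* Let $q^*$ be the part of the integral $q_\lambda$ over $\{R\ge r\}$. Then $|\kappa_\lambda-e^{-\gamma q^*}|\le4\gamma\lambda(R<r)$.

For $R\ge r$, the function $\psi_R$ is holomorphic on $|\operatorname{Im}z|\le r/2$. In that strip $|z^2+R^2|\ge|z|^2$, so $|\psi_R'|\le1$. It follows that $\operatorname{Re}q^*(z,t)\ge-r^2/4$ for real $t$. Thus $F(z)=e^{-\gamma q^*(z,t)}$ is holomorphic and bounded by $e^{\gamma r^2/4}$ in the strip.

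In the identity
$$
\int Fg\,d\nu=\frac1{2\pi}\int_0^{2\pi}F(\cos\theta)e^{im\theta}\,d\theta,
$$
shift the contour up by $y$, where $\sinh y=r/2$. Since $y\ge r/3$, the integral is at most $e^{\gamma r^2/4-mr/3}$ in modulus. Integrating over $t$ proves the lemma. ∎

The sets $\{R<r\}$ belonging to $2r$-separated shapes are disjoint. Given $\lambda_X,\lambda_Y$, some shape therefore satisfies $(\lambda_X+\lambda_Y)(R<r)\le2e^{-c/r}$.

Taking $r=\delta^{1/2}$ gives $H\le\exp(-c\delta^{-1/2})$, as required in (i). Taking $r=c_1\delta^{1-\varepsilon}$ with $c_1$ small proves (iii).

For the Brownian measure, $\lambda(R<r)\le e^{-c/r^2}$ for every shape. Taking $r=\delta^{1/3}$ gives $H\le\exp(-c\delta^{-2/3})$.

#### S4.2 Lower bounds on the signal

**Lemma S6.** *Suppose $\int\|u\|^2d\lambda<\infty$. There are constants $c,C$, depending only on $\lambda$ and $\gamma$, such that for all $Q$, all $P\in\mathcal W_Q(\delta)$ and all $r\in[0,1]$,*
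$$
H(P;\lambda,\lambda)\ge c\,\eta^2\inf_{|s|\le1}\lambda\big(|S-s|\le\eta,\ |R-r|\le\eta\big)^2,\qquad \eta=c\,\delta^6e^{-Cr/\delta}.
$$

*Proof.* Regard $\sigma_P$ as a measure on $[-1,1]^2$ and apply (9) with $b=0$. Both $w$ and $1/w$ are bounded and Lipschitz on $[-1,1]$, uniformly in $Q$. Put $\tau=(w\otimes w)\sigma_P$, and write $\tau(f)=\int f\,d\tau$. Then
$$
H\ge\iint\tau(h_1\otimes h_2)^2\,d\Lambda(h_1)\,d\Lambda(h_2), \tag{13}
$$
where $\Lambda$ is a unit mass at the constant function $1$, plus $2\gamma$ times the law of $\psi_R(\cdot-S)$ under $\lambda$.

Let $B$ be the maximum of $|\tau(h_1\otimes h_2)|$ over $h_1,h_2\in\{1\}\cup\{\psi_r(\cdot-s):|s|\le1\}$. We first bound $B$ from below. Define
$$
f^\circ(s,t)=f(s,t)-f(s,0)-f(0,t)+f(0,0),\qquad \tau_0(f)=\tau(f^\circ).
$$
The measure $\tau_0$ has zero marginals and total variation at most $8$. Also $|\tau_0(h_1\otimes h_2)|\le CB$ for the functions just listed. Hence
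$$
\mathcal E:=\iint\psi_r(s-s')\psi_r(t-t')\,d\tau_0(s,t)\,d\tau_0(s',t')\le CB .
$$

The Fourier transform of $\psi_r''$ is $2M(r\xi)$, where
$$
M(x)=\int_0^\infty e^{-v-x^2/(4v)}\,dv\ge e^{-2|x|}.
$$
The inequality follows by restricting to $v\ge|x|$. Thus $\psi_r(t)=r+\pi^{-1}\int(1-\cos\xi t)M(r\xi)\xi^{-2}d\xi$, and
$$
\mathcal E=\pi^{-2}\int|\hat\tau_0(\xi)|^2\,\frac{M(r\xi_1)M(r\xi_2)}{\xi_1^2\xi_2^2}\,d\xi. \tag{14}
$$

Choose a 1-Lipschitz $f$ with $\sigma_P(f)\ge\delta$. The function $F=f^\circ/(w\otimes w)$ is $C$-Lipschitz and vanishes on the axes, so $\tau_0(F)=\sigma_P(f)\ge\delta$. Extend $F$ to a $C$-Lipschitz function supported in a fixed ball. Convolve it with a band-limited Schwartz kernel of integral one, at a scale that is a small multiple of $\delta$.

The result has bounded $L_2$ norm, spectrum in $|\xi|\le C/\delta$, and $\tau_0$-integral at least $\delta/2$. Hence $\int_{|\xi|\le C/\delta}|\hat\tau_0|^2\ge c\delta^2$, and (14) gives $B\ge c\delta^6e^{-Cr/\delta}$.

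Finally, $\psi_R(t-S)$ is 1-Lipschitz in $(S,R)$. Let $\eta$ be a small multiple of the last bound. Moving the parameters of the maximizing $h_1,h_2$ by at most $\eta$ leaves $|\tau(h_1\otimes h_2)|\ge\eta$. Restricting (13) to these functions proves the lemma. ∎

**Part (i).** Choose $j\ge1$ with probability $2^{-j}$. Choose a shape uniformly from a minimal $2^{-j}$-net, and add a uniform shift from $[-1,1]$. Let $\lambda^*$ be the equal mixture of this law with any fully supported law on the Wasserstein space that has a finite second moment.

Given $Q$, take $2^{-j}\asymp\delta^{1/2}$ and let $r\le2^{-j}$ be the distance from $Q$ to the net. The probability in Lemma S6 is at least $c2^{-j}e^{-C2^j}\eta$. Hence $H\ge\exp(-C\delta^{-1/2})$.

**Part (ii).** Take $r=\delta^{1/3}$ and fix $|s|\le1$. Extend $F=Q+s$ by zero to the negative axis, and put $h(v)=\zeta^{-1}\int_{v-\zeta}^vF$. Since $F$ has uniformly bounded variation, $\|h-F\|^2\le C\zeta$ and $\|h'\|^2\le C/\zeta$. With $\zeta=cr^2$, the first inequality in (12) gives
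$$
\Pr(\|U-F\|\le r/2)\ge e^{-C/r^2}.
$$

Let $h_1(v)=2v$ and $h_2(v)=\sqrt2\sin2\pi v$. Suppose $\|u-F\|\le r/2$. Adding $a_1h_1$, for some $|a_1|\le r/2$, makes $S=s$ and keeps $R<r$. By continuity, adding $a_2h_2$ for some $a_2\in[0,2r]$ then makes $R=r$.

Put $E=\{|S-s|\le\eta,\ |R-r|\le\eta\}$. For each such $u$, the set of $(a_1,a_2)\in[-3,3]^2$ with $u+a_1h_1+a_2h_2\in E$ has area at least $c\eta^2$. Fubini's theorem and the second inequality in (12) give
$$
c\eta^2e^{-C/r^2}\le C\lambda(E)^{1/2}.
$$
Lemma S6 now yields $H\ge\exp(-C\delta^{-2/3})$. ∎

### S5 Proof of Theorem 4

By Lemma S4, distance covariance on $K$ is the kernel statistic for the bounded positive semidefinite kernel $A$. The arguments for fixed kernels below therefore cover it.

On $\mathcal W$, distance covariance and the empirical-reference test use only distances within an isometric copy of $[-1,1]$. Their rates follow from (ii) with $D=k=1$.

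**Power tending to one.** For a fixed bounded kernel, the empirical cross-covariance operator has mean squared Hilbert–Schmidt error $O(1/n)$, uniformly in $P$. Thus $\sqrt{T_n}\ge\sqrt{nH}-O_P(1)$. By Markov's inequality, the critical value is at most $C/\alpha$. The lower bounds in Theorems 1–3 give the claims for fixed kernels.

For empirical reference measures, apply (10) to $\hat P_n$. The classes $\{d^2(\cdot,x)\}$, $\{A(u,\cdot)w_X\}$ and $\{A(v,\cdot)w_Y\}$ are bounded and Lipschitz in a compact finite-dimensional parameter, as are their products. The entropy maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1) therefore gives
$$
\|F_{\hat P_n}-F_P\|_\infty=O_P(n^{-1/2}),
$$
uniformly in $P$.

Let $z=\|F_P\|^2_{L_2(P_X\times P_Y)}$. The statistic $\{n(n-1)\}^{-1}\sum_{i\ne j}F_P^2(X_i,Y_j)$ has mean $z$. Its variance is at most $Cz/n$, because its kernel is bounded and nonnegative. If $n\delta_n^{4(k+1)}\to\infty$, then $nz\to\infty$ by (11). Hence $T_n\to\infty$ in probability, uniformly over the class.

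**Power tending to $\alpha$ for fixed kernels.** Let $P_n$ be the alternatives of S2 or S4.1, written in the parameters $(s,t)$. Their marginals equal $\nu$, and $P_n\to\nu\times\nu$ weakly. Our upper bounds give $nH(P_n)\to0$.

It suffices to argue along subsequences on which the offsets $a_n$, or the shapes $Q_n$, converge. The kernels on the parameter cube then converge uniformly. Their limits are nonconstant, because full support implies $q_\lambda(x,x')>0$ for $x\ne x'$.

Put $\mathbb G_n=\sqrt n(\hat P_n-P_n)$, with marginals $\mathbb G_n^X$ and $\mathbb G_n^Y$. Then $\sigma_{\hat P_n}=\sigma_{P_n}+n^{-1/2}Z_n$, where
$$
Z_n=\mathbb G_n-\mathbb G_n^X\times\nu-\nu\times\mathbb G_n^Y-n^{-1/2}\mathbb G_n^X\times\mathbb G_n^Y .
$$
Consequently $\sqrt{T_n}=\|Z_n\|+o_P(1)$, in the norm of the product kernel.

For every bounded function $h$ of $j$ observations,
$$
E\Big|\int h\,d\mathbb G_n^{\otimes j}\Big|\le C_j\|h\|_\infty. \tag{15}
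$$
Indeed, the only nonzero terms in the second moment are those in which every index occurs at least twice, and there are $O(n^j)$ of them.

By (15), we may replace the kernels by their limits. We may then replace the centered limits by finite Mercer sums, with arbitrarily small error. Let $(\theta_i,e_i)$ and $(\theta_j',e_j')$ be their eigenvalues and continuous eigenfunctions. The Lindeberg theorem and the weak convergence of $P_n$ show that finitely many of the $Z_n(e_i\otimes e_j')$ converge jointly to independent standard normal variables. Hence
$$
T_n\ \overset{\mathcal D}{\longrightarrow}\ \sum_{i,j}\theta_i\theta_j'W_{ij}^2 .
$$

The empirical eigenvalues and their sums converge in probability, so the eigenvalue sequences converge in $\ell_1$. Thus $\hat R_n$ has the same limit, conditionally on the data. The limiting distribution function is continuous and strictly increasing on $(0,\infty)$, so the rejection probability tends to $\alpha$.

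**Empirical reference measures.** Fix $a=0$. Since (5) holds for all reference measures simultaneously, we still have $\sqrt{T_n}=\|Z_n\|+o_P(1)$.

The difference $q_{\hat P_X}-q_{P_X}$ is $n^{-1/2}$ times the $\mathbb G_n^X$-integral of a bounded function. By the maximal inequality, its supremum is $O_P(n^{-1/2})$. The same holds for $Y$.

Expand the product kernel to second order in these two differences. By (15), the terms of orders one and two contribute $O_P(n^{-1/2})$ to $\|Z_n\|^2$. The remainder is uniformly $O_P(n^{-3/2})$, while $Z_n\times Z_n$ has total variation $O(n)$. We may therefore use the nonrandom reference measures $P_X,P_Y$, and the preceding argument applies.

The same argument, with $P_n$ a fixed product law and the marginal supports in place of the cube, proves the statement about the level.

**Median heuristic.** Along the subsequences above, each limiting squared distance $q$ is continuous on a connected set and positive off the diagonal. Under $\nu\times\nu$ it therefore has a unique, positive median. The selected values of $\gamma$ converge in probability to positive constants.

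The bounds on $H(P_n)$ are uniform for bounded $\gamma$. Expand the kernels in powers of the two bandwidth parameters and apply (15) term by term. This shows that the approximations above are uniform on compact sets of bandwidths, and that $\|Z_n\|^2$ has an $O_P(1)$ Lipschitz constant on such sets. The bandwidths may thus be replaced by their limits. ∎
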